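\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\To}{\Rightarrow}
\newcommand{\OBL}{\mathsf{O}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\red}{\mathit{red}}
\DeclareMathOperator{\Ob}{Ob}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\pend}{pend}
\newcommand{\All}{\textup{\textsc{All}}}
\newcommand{\Max}{\textup{\textsc{Max}}}
\newcommand{\Odd}{\textup{\textsc{Odd}}}
\newcommand{\Dual}{\textup{\textsc{Dual}}}
\newcommand{\PNP}{\ensuremath{\mathrm{P}=\mathrm{NP}}}

\title{Listing Pragmatic Oddities:\\ Limits of Bottom-up Defeasible Deontic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Listing Pragmatic Oddities}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The bottom-up Defeasible Deontic Logic of Governatori, Colombo Tosatto and
Rotolo avoids Pragmatic Oddity by testing conjunctive obligations one at a
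time. We study how far this can be improved to a description of all of them,
with time measured against input plus output. Our theories have no conjunctive
obligations in antecedents, so each single test is polynomial.
(1)~With one defeater, it is NP-complete to decide whether any two or more
obligations can be conjoined. Under the Strong Exponential Time Hypothesis,
the base of the $2^n$ search over $n$ obligations is optimal.
(2)~For conflict-free theories in which only violated obligations trigger
further ones, the maximal conjunctions can be listed with polynomial delay.
(3)~For these theories, we classify the listing of minimal oddities by the
permitted sizes of antecedents and compensation chains: it is
output-polynomial, equivalent to hypergraph dualisation, or not
output-polynomial unless \PNP. With at most one violation per antecedent,
chains $a\otimes b$ give the first case and chains $a\otimes b\otimes c$ the
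last.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a duty is breached, a contrary-to-duty obligation (CTD) may come into
force while the original duty still stands. Conjoining the two can demand both
that a wrong be avoided and that it be repaired. This is the Pragmatic Oddity
of Prakken and Sergot~\cite{PS96}. Parent and van der Torre~\cite{PT17}
respond by allowing aggregation only for obligations that do not depend on one
another's violation. Such independence cannot be checked pair by pair.

\begin{example}\label{ex:supplier}
\begin{align*}
\text{Deliver on time, or else give a refund.}\qquad
   & \To_\OBL a\otimes c\\
\text{Deliver undamaged goods, or else give a refund.}\qquad
   & \To_\OBL b\otimes c\\
\text{The goods arrive late and damaged.}\qquad & \neg a,\ \neg b
\end{align*}
Any two of the three obligations can be in force together with neither
violated. The conjunction of all three is odd, because the refund is due only
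if one of the other two duties is breached.
\end{example}

Governatori and Rotolo~\cite{GR19} brought restricted aggregation into
Defeasible Deontic Logic~\cite{GORS13}. Governatori, Colombo Tosatto and
Rotolo~\cite{GCR21,GCR22} developed the proposal into a bottom-up logic: a
conjunction is obligatory when each conjunct remains obligatory after the
violations of the others are deleted from the theory. Their algorithm handles
the conjunctions written in the theory and any further single query. They
leave the rest of the extension aside because $n$ literals have $2^n$
conjunctions~\cite[Section~6]{GCR22}.

That count leaves room for three improvements. One could list the derivable
conjunctions in time polynomial in their number. One could list only the
\emph{maximal} ones, which are the strongest demands that the theory makes.
Or one could list the \emph{minimal oddities}, which show a drafter exactly
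where aggregation fails. Example~\ref{ex:supplier} has three maximal
conjunctions and one minimal oddity.

We prove a lower bound for each improvement, together with an algorithm
showing where the difficulty begins. Throughout, theories are \emph{flat}: no
antecedent contains a conjunctive obligation. Thus every individual
conjunction is easy to test. The results are as follows.
\begin{itemize}
\item For monotone, conflict-free theories, all derivable conjunctions can be
  listed with polynomial delay. After adding one defeater, deciding whether
  there is any with two or more conjuncts is NP-complete. Under the Strong
  Exponential Time Hypothesis (SETH), exhaustive search then has the optimal
  base (Theorem~\ref{thm:all}).
\item For \emph{violation theories}, which are conflict-free and in which only
  violated obligations trigger further ones, the maximal conjunctions can be
  listed with polynomial delay and space (Theorem~\ref{thm:max}). Unless \PNP,
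  this extends neither to intermediate concepts nor to premises $\neg a$
  unaccompanied by $\OBL a$ (Proposition~\ref{prop:maxhard}).
\item Our main result is that, unless \PNP, minimal oddities cannot be listed
  in output-polynomial time even for violation theories. Each of three small
  rule shapes causes this hardness. When these and all larger shapes are
  excluded, the problem is output-polynomial if chain lengths are bounded, and
  equivalent to hypergraph dualisation otherwise (Theorem~\ref{thm:odd}).
\end{itemize}

The last two results rest on identifying the derivable conjunctions of a
violation theory with the free sets of an antimatroid, and the minimal
oddities with its circuits. The structure of these circuits is classical
\cite{KLS91,Die87}. The closest algorithmic work is by Yoshikawa, Hirai and
Makino~\cite{YHM17}, who generate the members and implicates of an antimatroid
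given by \emph{necessary} conditions for adding an element. Norms give
\emph{sufficient} conditions, and the cost of passing from these to necessary
ones is what Theorem~\ref{thm:odd} classifies. Babin~\cite{Bab26} proves
hardness for a different translation, from implications to the irreducible
closed sets of a convex geometry. Boros and Makino~\cite{BM24} show that
maximal irredundant and minimal redundant sets of general hypergraphs are both
hard to list; see~\cite{CCDV26} for later work. For violation theories, the
two corresponding problems turn out to differ.

Section~\ref{sec:logic} recalls the logic and defines the listing problems.
Section~\ref{sec:scenarios} introduces violation theories with examples, and
Section~\ref{sec:histories} characterises their conjunctive obligations.
Sections~\ref{sec:all}--\ref{sec:odd} treat the three problems in turn.
Section~\ref{sec:summary} concludes.

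\section{An Overview of the Logic and the Listing Problems}
\label{sec:logic}

We recall the part of~\cite{GCR22} that we need. A \emph{flat theory}
$D=(F,R,>)$ consists of a finite set of literals (the facts), a finite set of
rules, and a superiority relation on rules. Its size is $|D|$. The complement
of a literal $l$ is $\non l$, and $\non S=\{\non l:l\in S\}$. We write $S+c$
and $S-c$ for adding and removing one element.

An antecedent is a set of premises of the forms $l$, $\OBL l$ and
$\neg\OBL l$. A constitutive rule has the form $A\To l$ and a prescriptive
rule has the form $A\To_\OBL c_1\otimes\dots\otimes c_\ell$, where the $c_j$
are literals. Defeaters, $A\leadsto l$ and $A\leadsto_\OBL l$, can oppose a
conclusion of the corresponding kind but cannot establish one.

Conclusions are proved and refuted in stages, up to a fixed point. A rule is
\emph{applicable} once all its premises are proved, and \emph{discarded} once
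one is refuted. Here $\neg\OBL l$ counts as proved when $\OBL l$ is refuted,
and conversely. For the element $c_j$ of a chain, $\OBL c_k$ and $\non c_k$
for $k<j$ count as additional premises.

A literal $q$ is proved if it is a fact, or if the following three conditions
hold: $\non q$ is not a fact; some rule $A\To q$ is applicable; and every
constitutive rule or defeater for $\non q$ is discarded or inferior to an
applicable one for $q$. The obligation $\OBL q$ is proved in the same way from
prescriptive rules, without the clauses about facts. Refutation is defined
dually. Of refutation we use only that nothing is both proved and refuted, and
that a non-fact is refuted once all constitutive rules for it are
discarded.\footnote{We read the construction in~\cite{GCR22} as its examples
do: the last element of a chain can be reached, and a fact is never refuted.}
Every stage before the fixed point settles a new conclusion. Hence the set
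$\Ob(D)=\partial^{+\OBL}(D)$ of obligatory literals is computable in
polynomial time.

The \emph{reduct} $\red(D,L)$ is obtained by deleting the facts in $L$ and the
rules whose consequent contains a member of $L$.

\begin{definition}\label{def:derivable}
A set $S\subseteq\Ob(D)$ is \emph{derivable} if
\[
 c\in\Ob\bigl(\red(D,\non(S-c))\bigr)\qquad\text{for every }c\in S.
\]
Otherwise $S$ is an \emph{oddity}.
\end{definition}

For $|S|\geq2$, these are the conditions of~\cite{GCR22} for putting
$\bigwedge S$ in $\partial^{+\wedge}(D)$ and $\partial^{-\wedge}(D)$,
respectively, when all conjuncts are obligatory. The empty set and the
singletons of $\Ob(D)$ are always derivable. One set can be tested in
polynomial time by evaluating $|S|$ reducts.

\begin{definition}
Given a flat theory, \All{} is the problem of listing its derivable sets,
\Max{} that of listing its inclusion-maximal derivable sets, and \Odd{} that
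of listing its inclusion-minimal oddities.
\end{definition}

An algorithm is \emph{output-polynomial} if its total time is polynomial in
the combined size of input and output. It has \emph{polynomial delay} if the
time before the first output, between outputs, and after the last is
polynomial in the input size. Our lower bounds use the following standard
argument of Lawler, Lenstra and Rinnooy Kan~\cite{LLR80}.

\begin{lemma}\label{lem:clock}
Fix a listing problem and a class of theories. Suppose that from an instance
$I$ of an NP-hard problem we can compute in polynomial time a theory $D$ in
the class and a list $L$, such that $L$ is the correct output for $D$ exactly
when $I$ is a no-instance. Then the listing problem has no output-polynomial
algorithm on that class unless \PNP.
\end{lemma}
\begin{proof}
Run such an algorithm for the time that its bound allows on input $D$ and
output $L$. It halts within that time, having listed exactly the members of
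$L$, if and only if $I$ is a no-instance.\qed
\end{proof}

A \emph{transversal} of a family of sets is a set meeting each member.
Hypergraph dualisation, \Dual, is the problem of listing the minimal
transversals of a given family. We use three published results.
\begin{description}
\item[(A)] For each fixed bound on the size of the given sets, \Dual{} has an
  output-polynomial algorithm~\cite{EG95}.
\item[(B)] \Dual{} can be solved in time $N^{o(\log N)}$, where $N$ is the
  size of input plus output~\cite{FK96}.
\item[(C)] Hitting Set, the NP-complete problem of deciding whether a family
  on $n$ elements has a transversal of size at most $k$, has the following
  lower bound under SETH. For every $\delta<1$ there is a $d$ such that it
  cannot be solved in time $O(2^{\delta n})$ on families of sets of size at
  most $d$~\cite{Cyg16}.
\end{description}
SETH is the hypothesis that for every $\delta<1$ there is a $d$ such that
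$d$-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

\section{Violation Theories and Some Scenarios}
\label{sec:scenarios}

We first isolate the theories in which defeasibility plays no part.

\begin{definition}
A flat theory is \emph{positive} if it has no defeaters and no premises
$\neg\OBL l$, no complementary pair occurs among its facts and constitutive
consequents, and none occurs among the elements of its prescriptive
consequents.
\end{definition}

In a positive theory, conclusions are proved by ordinary forward chaining.
Deleting facts or rules can only remove proved conclusions.

A chain moves past $a$ when $a$ is \emph{violated}, that is, when both
$\OBL a$ and $\neg a$ hold. Our main fragment uses the same condition in
antecedents. For a set $A$ of atoms, put
$\viol(A)=\{\OBL a,\neg a:a\in A\}$.

\begin{definition}\label{def:violation}
A \emph{violation theory} on a set $V$ of atoms is a theory
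$D=(\non V,R,\emptyset)$ with $\Ob(D)=V$ whose rules have the form
\begin{equation}\label{eq:rule}
 \viol(A)\To_\OBL c_1\otimes\dots\otimes c_\ell,
 \qquad A\subseteq V,\quad c_1,\dots,c_\ell\in V.
\end{equation}
The \emph{shape} of this rule is $(|A|,\ell)$.
\end{definition}

Violation theories are positive, and their rules may be cyclic. Requiring
every atom to be obligatory and violated is only a normalisation. Given rules
of the form~\eqref{eq:rule} and any negated atoms as facts, delete the
inapplicable rules and cut each remaining chain after its first unviolated
element. Then drop the non-obligatory atoms and add the missing facts. What
was deleted is unusable in every reduct, and no remaining rule uses an added
fact. So the derivable sets are unchanged and no shape increases.

\paragraph{Contrary-to-duty Rules}
If $a$ is unconditionally obligatory, the rule $\neg a\To_\OBL b$ behaves like
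$\viol(\{a\})\To_\OBL b$. Thus the fragment covers the basic compensation and
CTD scenarios of~\cite[Section~4]{GCR22}, and those with multiple conjuncts or
multiple dependencies. Example~\ref{ex:supplier} is a version of the last.

\paragraph{Separate Compensations}
Take the rules $\To_\OBL a_i\otimes b_i$ for $1\leq i\leq q$. The minimal
oddities are the $q$ pairs $\{a_i,b_i\}$. There are $2^q$ maximal derivable
sets, each choosing one element from every pair.

\paragraph{A Shared Compensation}
Take $\To_\OBL y_i$ and $\To_\OBL x_i\otimes y_i\otimes c$ for
$1\leq i\leq q$. A set containing $c$ is derivable exactly when it omits some
whole pair $\{x_i,y_i\}$. Now there are $q+1$ maximal derivable sets and $2^q$
minimal oddities.

\medskip
Either description can therefore be exponentially shorter than the other, and
an efficient algorithm for one need not help with the other.

\section{A Characterisation by Violation Histories}
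\label{sec:histories}

Fix a violation theory $D$ on $V$. We describe its reducts through the orders
in which obligations can arise and be breached.

\begin{definition}
For each rule~\eqref{eq:rule} and each $j\leq\ell$, the set
$A\cup\{c_1,\dots,c_{j-1}\}$ is a \emph{trigger} of $c_j$. For
$Y\subseteq V$, put
\[
 \out(Y)=\{c: Y\text{ contains a trigger of }c\},\qquad
 \pend(Y)=\out(Y)\setminus Y.
\]
An ordering $y_1,\dots,y_s$ of $Y$ is \emph{admissible} if
$y_i\in\out(\{y_1,\dots,y_{i-1}\})$ for all $i$. A set with an admissible
ordering is a \emph{history}.
\end{definition}

The map $\out$ is monotone, the empty set is a history, and every prefix of an
admissible ordering is a history. The members of $\pend(Y)$ are the
obligations still pending after the breaches in $Y$.

\begin{lemma}\label{lem:hist}
Let $Y$ and $Z$ be histories.
\begin{enumerate}
\item $Y\cup Z$ is a history.
\item $Z\subseteq\out(Z)$, and every set between $Z$ and $\out(Z)$ is a
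  history.
\item If $Y\not\subseteq Z$, then $Y$ meets $\pend(Z)$.
\item If $Z\subsetneq Y$, then $Z$ is contained in a history $Y-y$ with
  $y\in Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Follow an admissible ordering of $Z$ by one of $Y$, skipping repetitions. The
result is admissible, which proves (1). Dropping its last element proves (4).
Item (2) follows from monotonicity. For (3), take the first element outside
$Z$ in an admissible ordering of $Y$.\qed
\end{proof}

By (1), every $X\subseteq V$ contains a largest history, written $\ker(X)$. By
(2) and (3), it is computed in polynomial time by starting from $\emptyset$
and adding pending elements of $X$ while there are any. In particular,
\begin{equation}\label{eq:ker}
 X\cap\out(\ker(X))=\ker(X).
\end{equation}

\begin{lemma}\label{lem:reduct}
For every $T\subseteq V$, $\Ob(\red(D,\non T))=\out(\ker(V\setminus T))$.
\end{lemma}
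\begin{proof}
The reduct deletes the facts $\non T$ and no rules. Let $W$ be its set of
obligations. An obligation is proved exactly when all members of one of its
triggers have been proved obligatory and lie outside $T$. Hence
$W=\out(W\setminus T)$, and ordering $W\setminus T$ by stage of proof shows
that it is a history. Conversely, induction along an admissible ordering shows
that every history disjoint from $T$ lies in $W$. So
$W\setminus T=\ker(V\setminus T)$.\qed
\end{proof}

\begin{definition}
A set $T\subseteq V-c$ \emph{blocks} $c$ if every history containing $c$ meets
$T$. A minimal set blocking $c$ is a \emph{stem} of $c$.
\end{definition}

Equivalently, $T\subseteq V-c$ blocks $c$ when $c\notin\ker(V\setminus T)$.
Blocking is testable in polynomial time and is preserved by enlarging $T$
within $V-c$. We can therefore find a stem inside any blocking set by greedy
deletion. By Lemma~\ref{lem:reduct} and~\eqref{eq:ker},
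\begin{equation}\label{eq:odd}
 S\text{ is an oddity}\quad\Longleftrightarrow\quad
 S-c\text{ blocks }c\text{ for some }c\in S.
\end{equation}

\begin{proposition}\label{prop:pending}
A set $S\subseteq V$ is derivable if and only if $S\subseteq\pend(Y)$ for some
history $Y$.
\end{proposition}
\begin{proof}
If $S\subseteq\pend(Y)$ and $c\in S$, then $Y+c$ is a history that contains
$c$ and misses $S-c$. So $S$ is derivable by~\eqref{eq:odd}. Conversely,
suppose that each $c\in S$ lies in a history missing $S-c$. Let $Y_c$ be the
part before $c$ in an admissible ordering of that history. Then
$Y=\bigcup_{c\in S}Y_c$ is a history disjoint from $S$, and
$S\subseteq\out(Y)$.\qed
\end{proof}

Together with Lemma~\ref{lem:reduct}, this says that a conjunction is
derivable exactly when some subset of the facts puts all its conjuncts in
force and violates none. On violation theories, then, the reduct test agrees
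with the possibility of compliance that motivates it in~\cite{GCR22}.

The histories form an antimatroid on $V$, and \eqref{eq:odd} identifies the
derivable sets with its free sets~\cite{KLS91}. Items (2) and (3) below are
the classical elimination and unique-root properties of antimatroid circuits
\cite{Die87,KLS91}. We include their short proofs.

\begin{lemma}\label{lem:block}
\begin{enumerate}
\item If $X\subseteq V-c$ contains no trigger of $c$, then $V\setminus(X+c)$
  blocks $c$.
\item If $T$ blocks $c$, $U$ blocks $d$, and $c\neq d$, then
  $(T\cup U)\setminus\{c,d\}$ blocks $c$.
\item The map $(T,c)\mapsto T+c$ is a bijection from the pairs in which $T$ is
  a stem of $c$ to the minimal oddities.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) In an admissible ordering containing $c$, the elements before $c$ include
a trigger of $c$. One of them therefore lies outside $X+c$.

(2) In an admissible ordering containing $c$, stop at the first element
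belonging to $\{c,d\}$. This prefix is a history. It meets $T$ if it ends in
$c$, and $U$ if it ends in $d$. In either case it does so outside $\{c,d\}$.

(3) By~\eqref{eq:odd}, a minimal oddity has the form $T+c$ with $T$ blocking
$c$, and minimality makes $T$ a stem. Conversely, let $T$ be a stem of $c$.
For $d\in T$, no subset of $(T+c)-d$ blocks $d$, since otherwise (2) would
show that $T-d$ blocks $c$. Thus, for any oddity $S\subseteq T+c$, the only
possible witness in~\eqref{eq:odd} is $c$, and this forces $S-c=T$. So $T+c$
is a minimal oddity, and it determines $c$.\qed
\end{proof}

\section{Complexity of Listing All Conjunctions}
\label{sec:all}

We begin with the full list. The feature that makes it difficult is called
negative support in~\cite{GCR22}: a violation can affect an obligation by
activating a defeater.

\begin{theorem}\label{thm:all}
For positive theories, \All{} can be solved with polynomial delay. For
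theories obtained from a positive theory by adding one defeater, the following
hold, where $n=|\Ob(D)|$.
\begin{enumerate}
\item Deciding whether there is a derivable set of size at least two is
  NP-complete, and \All{} has no output-polynomial algorithm unless \PNP.
\item This decision problem can be solved in time $2^n|D|^{O(1)}$. Under SETH,
  it cannot be solved in time $2^{\delta n}|D|^{O(1)}$ for any $\delta<1$.
\end{enumerate}
\end{theorem}
\begin{proof}
In a positive theory, subsets of derivable sets are derivable, because their
tests delete fewer facts and rules. Fix an order on $\Ob(D)$ and search
depth-first from $\emptyset$, extending a derivable set by each later element
that keeps it derivable. This visits every derivable set once, with polynomial
delay.

For any flat theory, guessing a set gives membership in NP, and trying all
sets gives the upper bound in (2).

For the lower bounds, take a Hitting Set instance
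$H_1,\dots,H_m\subseteq U=\{u_1,\dots,u_n\}$ with bound $k$. We may assume
$k\leq n-2$, since the other cases are solvable in polynomial time. The facts
are $\non U$, the superiority relation is empty, and the rules are as follows,
for $1\leq i\leq n$:
\begin{align*}
 &\To t_{0,0}\\
 t_{i-1,j}&\To t_{i,j} &&(0\leq j\leq k+2)\\
 t_{i-1,j-1},\ \neg u_i&\To t_{i,j} &&(1\leq j\leq k+2)\\
 &\To p\\
 t_{n,k+2}&\leadsto\neg p\\
 \neg u&\To h_{i,j} &&(1\leq j\leq m,\ u\in H_j-u_i)\\
 p,\ h_{i,1},\dots,h_{i,m}&\To_\OBL u_i\\
 \non(U-u_i)&\To_\OBL u_i.
\end{align*}
Without its defeater this theory is positive. The last line gives $\Ob(D)=U$.

Suppose that some facts are deleted. By induction on $i$, the atom $t_{i,j}$
is proved if at least $j$ of $\neg u_1,\dots,\neg u_i$ remain, and is refuted
otherwise. So $p$ is proved exactly when at most $k+1$ facts remain.

Let $S\subseteq U$ with $|S|\geq2$, and let $u_i\in S$. The reduct by
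$\non(S-u_i)$ keeps the facts $\non((U\setminus S)+u_i)$. In it, the last rule
for $u_i$ is discarded. The atom $p$ is proved exactly when
$|U\setminus S|\leq k$, and $h_{i,j}$ exactly when $U\setminus S$ meets $H_j$.
Hence $S$ is derivable if and only if $U\setminus S$ is a transversal of size
at most $k$. Every such transversal has a complement of size at least two, so
the reduction is correct.

Exactly in the no-instances, the output of \All{} consists of the empty set
and the $n$ singletons. Lemma~\ref{lem:clock} completes (1). Finally, the
reduction preserves $n$, and $|D|=n^{O(1)}$ when the $H_j$ are distinct and of
bounded size. An algorithm as in (2) would therefore contradict (C) for any
exponent strictly between $\delta$ and $1$.\qed
\end{proof}

Under SETH, the exponential cost of the full extension thus persists even when
there is no proper conjunction to print.

\section{Complexity of Listing Maximal Conjunctions}
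\label{sec:max}

For positive theories the maximal derivable sets determine all the others. We
now show how to list them for violation theories of arbitrary shapes. The idea
is to search through the histories in which no breach is superfluous.

\begin{definition}
A history $Y$ is \emph{tight} if there is no history $Z\subsetneq Y$ with
$\out(Z)=\out(Y)$.
\end{definition}

By Lemma~\ref{lem:hist}(4) and monotonicity, it suffices to check histories of
the form $Z=Y-y$. So tightness is testable in polynomial time. We also note,
from Lemma~\ref{lem:hist}(2) and (3), that
\begin{equation}\label{eq:last}
 Y\subseteq\out(Y-y)\quad\text{whenever $Y$ and $Y-y$ are histories.}
\end{equation}

\begin{lemma}\label{lem:tight}
The map $\pend$ is a bijection from tight histories to maximal derivable sets.
\end{lemma}
\begin{proof}
If histories $Y,Z$ satisfy $\pend(Y)\subseteq\pend(Z)$, then $Z$ misses
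$\pend(Y)$, and Lemma~\ref{lem:hist}(3) gives $Z\subseteq Y$. In particular,
$\pend$ is injective on histories. By Proposition~\ref{prop:pending}, every
maximal derivable set is in its image. It remains to show that $\pend(Y)$ is
maximal exactly when $Y$ is tight.

If a history $Z\subsetneq Y$ has $\out(Z)=\out(Y)$, then $\pend(Z)$ is the
disjoint union of $\pend(Y)$ and $Y\setminus Z$. So $\pend(Y)$ is not maximal.
Conversely, if $\pend(Y)$ is not maximal, there is a history $Z$ with
$\pend(Y)\subsetneq\pend(Z)$, and hence $Z\subsetneq Y$. Take a history
$Y-y\supseteq Z$ with $y\in Y$. The set $\out(Y-y)$ contains $\pend(Y)$ by
monotonicity and contains $Y$ by~\eqref{eq:last}. It therefore equals
$\out(Y)$, and $Y$ is not tight.\qed
\end{proof}

Define the \emph{parent} of a nonempty tight history $Y$ as follows. Among the
histories $Y-y$ with $y\in Y$, choose one, $Z_0$, for which $|\out(Z_0)|$ is
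largest. Starting from $Z_0$, delete single elements for as long as the result
is a history with the same value of $\out$. Resolve all choices by a fixed
order on $V$. The result is a tight history properly contained in $Y$, and it
is computed in polynomial time.

A parent can be much smaller than its child. The next lemma shows that a
single trigger nevertheless supplies everything that was deleted.

\begin{lemma}\label{lem:parent}
If $Z$ is the parent of $Y$, then $Y=Z\cup B$ for some trigger $B$.
\end{lemma}
\begin{proof}
By construction and~\eqref{eq:last}, $Y\subseteq\out(Z_0)=\out(Z)$. Since $Y$
is tight, there is a $c\in\out(Y)\setminus\out(Z_0)$. Let $B\subseteq Y$ be a
trigger of $c$. The set $Z\cup B$ lies between $Z$ and $\out(Z)$, so it is a
history. Moreover, $\out(Z\cup B)\supseteq\out(Z_0)+c$.

If $Z\cup B\neq Y$, Lemma~\ref{lem:hist}(4) gives a history
$Y-y'\supseteq Z\cup B$ with $y'\in Y$. Then $|\out(Y-y')|>|\out(Z_0)|$,
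contrary to the choice of $Z_0$.\qed
\end{proof}

\begin{theorem}\label{thm:max}
For violation theories, \Max{} can be solved with polynomial delay and in
polynomial space.
\end{theorem}
\begin{proof}
We use the reverse search method of Avis and Fukuda~\cite{AF96}. The parent
relation organises the tight histories into a tree with root $\emptyset$ and
depth at most $|V|$. To find the children of $Z$, form $Z\cup B$ for each of
the at most $|D|$ triggers. Remove duplicates, and keep the nonempty tight
histories whose parent is $Z$. This takes polynomial time and finds every
child by Lemma~\ref{lem:parent}.

Traverse the tree depth-first, printing $\pend(Z)$ on entering $Z$. The depth
bound gives polynomial delay and space, and Lemma~\ref{lem:tight} gives
correctness.\qed
\end{proof}

Two modest extensions of the fragment destroy this result. For the reductions
here and in the next section, write a CNF formula $\varphi$ over the atoms
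\[
 X=\{x_1,y_1,\dots,x_q,y_q\},
\]
where $x_i$ and $y_i$ stand for the two literals of the $i$th variable. Its
clauses are nonempty sets $C_1,\dots,C_m\subseteq X$, with $m\geq1$. We may
assume that no clause contains another. Call $P_i=\{x_i,y_i\}$ a \emph{pair}.
Then $\varphi$ is satisfiable exactly when some $Y\subseteq X$ meets every
clause and contains no pair.

\begin{proposition}\label{prop:maxhard}
Unless \PNP, \Max{} has no output-polynomial algorithm for positive theories.
This holds already when violation theories are extended in either of these
ways:
\begin{enumerate}
\item by intermediate concepts, that is, fresh atoms that are concluded by
  constitutive rules from violations and may serve as premises;
\item by premises $\neg a$ without $\OBL a$, even if all chains have length
  one and all rules have at most two premises.
\end{enumerate}
\end{proposition}
\begin{proof}
In both constructions the facts are $\non V$, and there is a rule
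$\To_\OBL x$ for each $x\in X$.

For (1), let $V=X+c$ and add, for all $i$ and $j$,
\[
 \viol(\{x\})\To p_j\ \ (x\in C_j),\qquad
 p_1,\dots,p_m\To_\OBL c,\qquad
 \viol(P_i)\To_\OBL c.
\]
Every subset of $X$ is derivable. For $Y\subseteq X$, the set
$(X\setminus Y)+c$ is derivable exactly when $Y$ contains a pair or meets all
clauses. If $\varphi$ is unsatisfiable, the maximal derivable sets are $X$ and
the sets $(X\setminus P_i)+c$. If it is satisfiable, some derivable set is
contained in none of these.

For (2), let $V=X\cup\{c_1,\dots,c_m\}$ and add, for all $i$ and $j$,
\[
 \neg x\To_\OBL c_j\ \ (x\in C_j),\qquad
 \neg x_i,\neg y_i\To_\OBL c_j,\qquad
 \neg c_k\To_\OBL c_j\ \ (k\neq j).
\]
For $Y\subseteq V$, the set $V\setminus Y$ is derivable exactly when $Y$
contains some $c_k$, contains a pair, or meets all clauses. So the sets
$V-c_k$ and $V\setminus P_i$ form the complete list of maximal derivable sets
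exactly when $\varphi$ is unsatisfiable.

In both cases Lemma~\ref{lem:clock} applies.\qed
\end{proof}

These two reductions follow the pattern of~\cite{LLR80}. Without the bound on
premises, (2) also follows from~\cite{BM24}: the rules $\non(E-c)\To_\OBL c$,
for edges $E$ and vertices $c\in E$, make the derivable sets the irredundant
vertex sets of a hypergraph.

\section{Complexity of Listing Minimal Oddities}
\label{sec:odd}

We return to violation theories. Unlike \Max, the problem \Odd{} depends on
the shapes of the rules. A \emph{format} is a nonempty set $\Phi$ of shapes
that is closed downwards: if $(a,\ell)\in\Phi$, $0\leq a'\leq a$ and
$1\leq\ell'\leq\ell$, then $(a',\ell')\in\Phi$. A \emph{$\Phi$-theory} is a
violation theory whose rules have shapes in $\Phi$. The three \emph{critical}
shapes are $(1,3)$, $(2,2)$ and $(3,1)$, as in
\begin{equation}\label{eq:critical}
\begin{aligned}
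 \viol(\{v\})&\To_\OBL x\otimes y\otimes c,\\
 \viol(\{v,x\})&\To_\OBL y\otimes c,\\
 \viol(\{v,x,y\})&\To_\OBL c.
\end{aligned}
\end{equation}

We first prove the lower bound. In a violation theory every auxiliary atom is
itself an obligation and can occur in oddities. A reduction must therefore
keep these additional oddities few. We achieve this by arranging the auxiliary
atoms in a sequence, each depending on the one before.

\begin{proposition}\label{prop:oddhard}
If a format $\Phi$ contains a critical shape, then \Odd{} has no
output-polynomial algorithm for $\Phi$-theories unless \PNP.
\end{proposition}
\begin{proof}
Take $\varphi$ as in Section~\ref{sec:max}, and let
$V=X\cup\{v_0,\dots,v_{m+1}\}$. We use the following triggers:
\begin{align*}
 \emptyset&\quad\text{for $v_0$ and for each $x\in X$},\\
 \{v_{j-1},x\}&\quad\text{for $v_j$, where $1\leq j\leq m$ and $x\in C_j$},\\
 \{v_m,x_i,y_i\}&\quad\text{for $v_{m+1}$, where $1\leq i\leq q$}.
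\end{align*}
The first line uses shape $(0,1)$. The second can be written as
$\viol(\{v_{j-1}\})\To_\OBL x\otimes v_j$ or as
$\viol(\{v_{j-1},x\})\To_\OBL v_j$, and $\Phi$ allows at least one of these.
The third can be written in any of the forms~\eqref{eq:critical}. The chains
give additional triggers only to members of $X$, which already have the empty
trigger. Hence $\out$ is the same for all these choices. All atoms are
obligatory, so we obtain a $\Phi$-theory.

Nothing blocks $v_0$ or a member of $X$. For $1\leq j\leq m$, induction on $j$
shows that $T\subseteq V-v_j$ blocks $v_j$ exactly when it contains some $v_i$
with $i<j$ or some whole clause $C_i$ with $i\leq j$. Finally,
$T\subseteq V-v_{m+1}$ blocks $v_{m+1}$ exactly when it contains some $v_i$,
contains a whole clause, or meets every pair.

Suppose that $\varphi$ is unsatisfiable. If $T$ meets every pair, then
$X\setminus T$ contains no pair and so misses some clause. Thus $T$ contains
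that clause, and the last alternative adds nothing. By
Lemma~\ref{lem:block}(3), the minimal oddities are exactly
\begin{equation}\label{eq:list}
\begin{aligned}
 \{v_i,v_j\}&\qquad(0\leq i<j\leq m+1),\\
 C_i+v_j&\qquad(1\leq i\leq m,\ i\leq j\leq m+1).
\end{aligned}
\end{equation}

Suppose instead that $Y\subseteq X$ meets every clause and contains no pair.
Then $X\setminus Y$ meets every pair, so it blocks $v_{m+1}$. It contains no
clause and no $v_i$. Any stem of $v_{m+1}$ inside it gives a minimal oddity
missing from~\eqref{eq:list}. Since this list is computable in polynomial
time, Lemma~\ref{lem:clock} applies.\qed
\end{proof}

Now let $\Phi$ contain no critical shape, and let $D$ be a $\Phi$-theory. By
downward closure, every $(a,\ell)\in\Phi$ with $a\geq1$ has $a+\ell\leq3$. The
triggers from such rules have at most two elements. The triggers from rules
with $a=0$ are prefixes of unconditional chains, and these are histories.
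Therefore
\begin{equation}\label{eq:small}
 \text{every trigger with more than two elements is a history.}
\end{equation}

Let $M$ be the number of minimal oddities of $D$. The algorithm has two
phases. The first finds how far a history can grow without bringing a given
obligation into force. Call a history $Y$ \emph{$c$-safe} if $c\notin\out(Y)$;
this implies $c\notin Y$. We move between maximal $c$-safe histories by
inserting an element and repairing the result, a method developed in
\cite{LLR80,CGMV18}. Property~\eqref{eq:small} is what bounds the number of
repairs by $M$.

\begin{lemma}\label{lem:safe}
Assume~\eqref{eq:small} and fix $c\in V$. There are at most $M$ maximal
$c$-safe histories. They can be listed in time polynomial in $|D|+M$, apart
from polynomially many calls to \Dual. Each call has a family of triggers as
input and at most $M$ sets as output.
\end{lemma}
\begin{proof}
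Write ``safe'' for ``$c$-safe''. If $\emptyset$ is a trigger of $c$, there are
no safe histories. Assume otherwise, so that $\emptyset$ is safe.

\emph{Number of histories.} Let $Y$ be maximal safe. By
Lemma~\ref{lem:block}(1), $c$ has a stem $T$ disjoint from $Y$. The history
$\ker(V\setminus T)$ contains $Y$ and is safe by~\eqref{eq:ker}, so it equals
$Y$. Thus $T$ determines $Y$, and Lemma~\ref{lem:block}(3) gives the bound
$M$.

\emph{Successors.} A safe history can be extended to a maximal one by adding
pending elements for as long as safety is preserved. Indeed, if a larger safe
history exists, Lemma~\ref{lem:hist}(3) supplies an element of it that can be
added.

Given a maximal safe $Y$, consider each $v\in\pend(Y)$ such that $\{v\}$ is
not a trigger of $c$. Put
\[
 W=(Y+v)\setminus\{u\in Y:\{u,v\}\text{ is a trigger of }c\}.
\]
Note that $c\notin W$, since $W\subseteq\out(Y)$. Let $\mathcal H$ be the
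family of triggers of $c$ contained in $W$. Each contains $v$, because $Y$ is
safe. By the choice of $v$ and $W$, each has more than two elements, and so is
a history by~\eqref{eq:small}.

For every minimal transversal $Q$ of $\mathcal H$, the history
$\ker(W\setminus Q)$ is safe. Extend it to a maximal one, and call the result
a \emph{successor} of $Y$. If $\mathcal H$ is empty, its only minimal
transversal is $\emptyset$.

\emph{Number of transversals.} For each such $Q$, the set $W\setminus Q$
contains no trigger of $c$. By Lemma~\ref{lem:block}(1), there is a stem $T$
of $c$ with $T\cap W\subseteq Q$. For every $B\in\mathcal H$, the set $B+c$ is
a history, so $T$ meets $B$. Hence $T\cap W$ is a transversal of $\mathcal H$,
and minimality gives $T\cap W=Q$. Different $Q$ thus give different stems, and
there are at most $M$ of them.

\emph{Reachability.} Let $Y\neq Z$ be maximal safe histories, and fix an
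admissible ordering $z_1,\dots,z_s$ of $Z$. Let $v=z_i$ be its first element
outside $Y$. Then $v\in\pend(Y)$. The history $Z_i=\{z_1,\dots,z_i\}$ contains
no trigger of $c$. So $v$ is considered above, and $Z_i\subseteq W$.

For the same reason, $W\setminus Z_i$ meets every member of $\mathcal H$, and
hence contains a minimal transversal $Q$. The corresponding successor contains
$Z_i$, a longer prefix of $Z$ than $Y$ contains. After at most $s$ such steps
we reach a safe history containing $Z$, which is $Z$ by maximality.

It follows that a search along successors, started from one maximal safe
history and storing those visited, finds all of them. It makes at most $M|V|$
calls to \Dual, and the remaining work is polynomial in $|D|+M$.\qed
\end{proof}

The second phase recovers all stems by circuit elimination. It is close to the
resolution procedure of~\cite{YHM17}. We minimise each resolvent, so that
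every stored pair belongs to the final output.

\begin{lemma}\label{lem:saturate}
Given the maximal $c$-safe histories for all $c\in V$, the minimal oddities
can be listed in time polynomial in $|D|$, $M$ and the size of the given
lists.
\end{lemma}
\begin{proof}
For every $c$ and every maximal $c$-safe history $Y$, use
Lemma~\ref{lem:block}(1) to find a stem $T$ of $c$ disjoint from $Y$. Put
$(T,c)$ in a list $L$. Then repeat the following step while possible.
\begin{quote}
Find $(T,c),(U,d)\in L$ with $c\neq d$ such that no $(T',c)\in L$ has
$T'\subseteq(T\cup U)\setminus\{c,d\}$. Find a stem $T'$ of $c$ inside that
set, and add $(T',c)$ to $L$.
\end{quote}
The stem exists by Lemma~\ref{lem:block}(2). Every step adds a new pair, so
there are at most $M$ steps, each taking polynomial time.

We show that the final list is complete. Let $T^*$ be a stem of $c^*$, and put
\[
 K=\ker(V\setminus T^*),\qquad J=V\setminus(K\cup T^*).
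\]
Then $c^*\in J$. Call $J'\subseteq J$ \emph{covered} if every $d\in J'$ has a
pair $(T_d,d)\in L$ with $T_d\subseteq T^*\cup J'$.

The set $J$ is covered. Indeed, for $d\in J$, the history $K$ is $d$-safe
by~\eqref{eq:ker}. It lies in a maximal $d$-safe history, so the initial list
contains a stem of $d$ disjoint from $K$.

If $J'$ is covered and $e\in J'$, then $J'-e$ is covered. For
$d\in J'-e$, termination guarantees a pair $(T',d)\in L$ with
\[
 T'\subseteq(T_d\cup T_e)\setminus\{d,e\}\subseteq T^*\cup(J'-e).
\]
Deleting the elements of $J-c^*$ one at a time, we find that $\{c^*\}$ is
covered. So $L$ contains a stem of $c^*$ inside $T^*+c^*$. This stem omits
$c^*$, and therefore equals $T^*$ by minimality. By Lemma~\ref{lem:block}(3),
printing $T+c$ for each $(T,c)\in L$ lists every minimal oddity once.\qed
\end{proof}

We can now state the classification.

\begin{theorem}\label{thm:odd}
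Fix a format $\Phi$, and consider \Odd{} for violation theories whose rule
shapes lie in $\Phi$.
\begin{enumerate}
\item If $\Phi$ is finite and contains none of $(1,3)$, $(2,2)$, $(3,1)$, the
  problem has an output-polynomial algorithm.
\item If $\Phi$ is infinite and contains none of these shapes, the problem has
  an output-polynomial algorithm if and only if \Dual{} has one. It can be
  solved in time $N^{o(\log N)}$, where $N$ is the size of input plus output.
\item If $\Phi$ contains one of these shapes, the problem has no
  output-polynomial algorithm unless \PNP.
\end{enumerate}
\end{theorem}
\begin{proof}
Item (3) is Proposition~\ref{prop:oddhard}. In the other cases,
Lemmas~\ref{lem:safe} and~\ref{lem:saturate} solve the problem with
polynomial work and polynomially many calls to \Dual, each with input and
output of size polynomial in $N$. If $\Phi$ is finite, triggers have bounded
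size, and (A) proves (1). In case (2), we obtain the time bound from (B), and
an output-polynomial algorithm from any such algorithm for \Dual.

For the converse in (2), an infinite format without critical shapes contains
$(0,\ell)$ for every $\ell$. Let $\mathcal H$ be a nonempty family of nonempty
subsets of $U$; the other instances of \Dual{} are trivial. Take $V=U+c$ for a
fresh atom $c$, the rules $\To_\OBL u$ for $u\in U$, and the rule
\[
 \To_\OBL u_1\otimes\dots\otimes u_k\otimes c
\]
for each $\{u_1,\dots,u_k\}\in\mathcal H$. Only $c$ can be blocked, and
$T\subseteq U$ blocks it exactly when $T$ meets every member of $\mathcal H$.
The minimal oddities are thus the sets $T+c$ with $T$ a minimal transversal.
\qed
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

We have examined how far the test of~\cite{GCR22} for one conjunctive
obligation extends to a description of all of them. Unless \PNP, none of the
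three natural lists can be computed in output-polynomial time for all flat
theories. The causes differ. For the full list, one defeater suffices. For the
maximal conjunctions, intermediate concepts or bare premises $\neg a$ suffice.
For the minimal oddities, it suffices that a violation can trigger a chain
with two compensations.

The algorithms show what remains possible. In a violation theory, the strongest
conjunctive obligations can be produced one after another with polynomial
delay, whatever the lengths of antecedents and chains. A complete account of
the minimal oddities is output-polynomial for every finite format without a
critical shape.

All our lower bounds are conditional, and Theorem~\ref{thm:odd} classifies
violation theories only. We leave open whether its first case always admits
polynomial delay, and how the classification changes when bare premises are
counted as a third parameter of a rule.

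\end{document}
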